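# Treatment Variability and the Computational Cost of Optimal Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Summary.** A regret model describes what is lost by each nonoptimal treatment decision and leaves the rest of the distribution unrestricted. Murphy (2003) asked whether such a model yields better algorithms when the distribution can be simulated. We locate the threshold for polynomial time computation, up to logarithmic factors, for bounded models whose treatment contrasts are linear in the parameter and use a fixed number of treatment features. The threshold depends on $K\nu$, where $K$ is the number of decisions and $\nu$ is the value of a classical optimal design problem on the set of treatments. If $K\nu=O(\log K)$, a weighted form of Murphy's least squares iteration, supplied with a near-optimal design, finds a near-optimal regime in polynomial time whatever the dynamics. If $K\nu\ge K^\delta$ and the model is nondegenerate, no algorithm does so unless NP = RP, even given the code of the simulator. Under the randomized exponential time hypothesis, $K\nu/\log^5K\to\infty$ is enough for hardness. For a quadratic regret with known scale, the threshold is reached when the model holds on a symmetric dose range about $\sqrt K$ times as wide as the range of possible optimal doses. When the scale is also modeled, the factor is about $K$.

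**Key words:** Regret functions, dynamic programming, optimal design, computational complexity, sequential decisions

## 1) Introduction

An optimal dynamic treatment regime is usually found by backward induction. If each of $K$ decisions may depend on the whole past, the cost of this calculation grows exponentially with $K$, even when expectations are replaced by simulation (Kearns, Mansour and Ng, 2002). Murphy (2003) proposed to model only the regrets, that is, the losses caused by single nonoptimal decisions. She fitted the model by a least squares iteration that has no nested expectations.

Three questions were left open.

- **Convergence.** No convergence result was given for the iteration, and difficulties were later met in practice (Rosthøj et al., 2006).
- **Variability.** The criterion draws its information from the variability of treatment given the past, and Murphy asked what happens when this variability is low.
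- **Computation.** Her closing question was whether regret models lead to better algorithms when the distribution is known and can be simulated.

We show that one number governs all three. We work with models in which treatment contrasts are linear in the parameter. These are the linear blip models of Robins (2004); see Moodie, Richardson and Stephens (2007) for their relation to regrets. They include Murphy's quadratic link with a linear rule. Consider a single-stage regression experiment on the available treatments. Let $1+\nu$ be the smallest standardized prediction variance that a design can guarantee at all treatments that might be optimal. Thus $\nu$ is small when treatment can be varied widely.

We prove that a weighted form of Murphy's iteration is a contraction at the population level. It leads to a planning algorithm whose cost is polynomial in the size of the problem and in $e^{K\nu}$. We then prove a converse, under standard complexity assumptions: for every nondegenerate model of this kind, no algorithm runs in polynomial time once $K\nu$ grows faster than $\log^5K$. So, up to logarithmic factors in $K\nu$, weighted least squares on the regrets is efficient in the worst case whenever any method is.

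The closest earlier work is in reinforcement learning. Kane, Liu, Lovett and Mahajan (2022) proved that learning with linear optimal value functions and a constant number of actions is hard unless NP = RP. Liu et al. (2023) gave an exponential version. These results concern the case in which $\nu$ is of order one. We take from them the use of uniquely satisfiable formulas. The device of making the observable signal shrink geometrically is due to Weisz, Amortila and Szepesvári (2021); see also Weisz, Szepesvári and György (2022).

Polynomial time algorithms have generally needed more than a model for optimal values. Examples are linear dynamics or closure under the Bellman operator (Jin et al., 2020; Golowich and Moitra, 2024; Mhammedi, Rakhlin and Okolo, 2026), absence of noise (Wen and Van Roy, 2013), or a gap between actions (Du et al., 2020). Our algorithm uses none of these. To our knowledge, the dependence of the complexity on the set of treatments, and its link with optimal design, are new.

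Section 2 fixes notation. Section 3 defines the models, the number $\nu$ and the planning problem. Section 4 gives the contraction theorem and the algorithm, and Section 5 gives the converse. All theorems are proved in the appendix.

## 2) Dynamic Programming

A trajectory is $S_1,A_1,\dots,S_K,A_K,Y$, where $S_j$ is the status, $A_j$ the treatment and $Y$ a bounded response. Write $H_j=(\bar S_j,\bar A_{j-1})$ for the history at decision $j$. Treatments lie in a compact subset $\mathcal A$ of a Euclidean space.

The law of the next status, or of $Y$, given the history and the treatment is specified for every $a\in\mathcal A$. It does not depend on how treatments are selected. This holds by construction in a simulation, and it corresponds to no unmeasured confounders in a study. No Markov or smoothness property is assumed. All functions are taken to be measurable.

Set $Q_K(H_K,a)=E[Y\mid H_K,A_K=a]$ and, working backwards,
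$$J_j(H_j)=\sup_{a\in\mathcal A}Q_j(H_j,a),\qquad Q_{j-1}(H_{j-1},a)=E[J_j(H_j)\mid H_{j-1},A_{j-1}=a].$$
The regrets are $\mu_j=J_j-Q_j$, and the optimal mean response is $\mu_0=E[J_1(H_1)]$. Backward induction gives the following form of Murphy's decomposition, valid however the treatments are assigned:
$$E\Big[Y+\sum_{l\ge j}\mu_l(H_l,A_l)\,\Big|\,H_j,A_j\Big]=J_j(H_j).\tag{1}$$
In particular, the mean response to any regime is $\mu_0$ minus its expected total regret. A regime is *$\varepsilon$-optimal* if its mean response is at least $\mu_0-\varepsilon$.

## 3) The Regret Models

Fix continuous functions $g$ and $\psi$ of the treatment, with values in $\mathbb R$ and $\mathbb R^k$. Fix also a compact set $\mathcal A_0\subset\mathcal A$ of treatments that might be optimal. For $t\in\mathbb R^k$ put
$$q(a,t)=g(a)+t^T\psi(a),\qquad q^*(t)=\max_{b\in\mathcal A_0}q(b,t),\qquad f(a,t)=q^*(t)-q(a,t),$$
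and let $d(t)\in\mathcal A_0$ attain the maximum. We call $\mathcal A$ *admissible* if $f(a,t)\ge0$ for all $a\in\mathcal A$ and $t\in[-1,1]^k$. Only admissible sets are considered.

The regret model is
$$\mu_j(H_j,a;\beta)=\eta_j\,f(a,X_j\beta),\qquad \beta\in\mathbb R^p.\tag{2}$$
Here $\eta_j\in(0,1]$ and the $k\times p$ matrix $X_j$ are known functions of $H_j$. We say that the model *holds* if the true regrets are $\mu_j(\cdot\,;\beta_0)$ for some $\beta_0$ with $X_j\beta_0\in[-1,1]^k$ at every history. The *regime of $\beta$* assigns $d(X_j\beta)$. Components of $\beta$ may be shared across intervals or specific to one interval.

The model is *nondegenerate* if there are $b_0,\dots,b_k\in\mathcal A_0$ such that $\psi(b_0),\dots,\psi(b_k)$ are affinely independent and each $b_i$ maximizes $q(\cdot,t)$ for some $t\in(-1,1)^k$.

### A Measure of Low Variability

A *design* is a distribution $\pi$ on $\mathcal A$. If $\psi$ has mean $\bar\psi$ and covariance $\Sigma$ under $\pi$, set
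$$\nu(\pi)=\max_{b\in\mathcal A_0}\,(\psi(b)-\bar\psi)^T\Sigma^{-1}(\psi(b)-\bar\psi),\qquad \nu(\mathcal A)=\inf_\pi\nu(\pi),\tag{3}$$
with $\nu(\pi)=\infty$ if $\Sigma$ is singular. In a regression on $(1,\psi)$, the largest standardized prediction variance over $\mathcal A_0$ is $1+\nu(\pi)$. For a nondegenerate model, $\nu(\mathcal A)\le k$ by the theorem of Kiefer and Wolfowitz (1960). The following three examples are nondegenerate.

*Example 1: quadratic link, known scale.* Let $q(a,t)=2at-a^2$, $\mathcal A_0=[-1,1]$ and $\mathcal A=[-L_1,L_2]$ with $L_1,L_2\ge1$. Then $f(a,t)=(a-t)^2$ for $|t|\le1$. A design with mean dose $e$ has $\nu(\pi)=(1+|e|)^2/\mathrm{Var}(a)$, and
$$\mathrm{Var}(a)\le(L_1+e)(L_2-e)\le L_1L_2(1+|e|)^2.$$
Equality holds for the mean-zero design on the two endpoints. Hence $\nu(\mathcal A)=1/(L_1L_2)$.

*Example 2: quadratic link, modeled scale.* Let $q(a,t)=2at_1-(2+t_2)a^2$, $\mathcal A_0=[-1,1]$ and $\mathcal A=[-L,L]$ with $L\ge1$. For $t\in[-1,1]^2$,
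$$f(a,t)=(2+t_2)\Big(a-\frac{t_1}{2+t_2}\Big)^2 .$$
Using the two features one at a time gives $\nu(\pi)\ge1/Ea^2$ and $\nu(\pi)\ge(Ea^2)^2/Ea^4\ge Ea^2/L^2$. So $\nu(\pi)\ge1/L$ for every design.

Now put mass $1/(4L)$ at each of $\pm L$ and the rest at 0. Then $a$ and $a^2$ are uncorrelated, with variances $L/2$ and at least $L^3/4$, and $\nu(\pi)\le 2/L+4/L$. Hence $1/L\le\nu(\mathcal A)\le6/L$.

*Example 3: $k+1$ treatments with linear contrasts.* Let $\mathcal A=\mathcal A_0$ be the vertices of a simplex in $\mathbb R^k$, with $\psi(a)=a$ and $g=0$. Then $\nu(\pi)=\max_b1/\pi(b)-1$, so $\nu(\mathcal A)=k$.

### The Planning Problem

We regard $(g,\psi,\mathcal A_0)$ as fixed. We assume that $g$, $\psi$ and $d$ take rational values at rational arguments and are computable in polynomial time, as in the examples.

An instance consists of $K$, $p$, a bound $B\ge1$, an accuracy $\varepsilon$, a program that simulates trajectories under chosen treatments, and a program that computes $\eta_j$ and $X_j$. It is promised that model (2) holds, and that $|Y|$, $|\beta_0|$, $\|X_j\|$, $|g|$ and $|\psi|$ are at most $B$.

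The *size* $N$ is the largest of $K$, $p$, $B$, $1/\varepsilon$ and the length of the input. The programs produce a trajectory in time polynomial in $N$ and in the bit length of the treatments. A *polynomial time solution* is a randomized algorithm that runs in time polynomial in $N$ and returns an $\varepsilon$-optimal regime with probability at least $2/3$. The regime may have any form, provided its rules can be evaluated in polynomial time.

## 4) Estimation

Suppose the conditional distribution of $A_j$ given $H_j$ is known. Abbreviate $\mu_j(H_j,A_j;\beta)$ to $\mu_j(\beta)$. Given positive weights $w_j$ and a current value $\beta$, let $F(\beta)$ be any minimizer over $\beta'$ of
$$\sum_{j=1}^Kw_j\,E\Big[Y+\sum_{l>j}\mu_l(\beta)+\mu_j(\beta')-E\{\mu_j(\beta')\mid H_j\}\Big]^2 .\tag{4}$$
With equal weights this is the population form of Murphy's iteration, with the fitted optimal treatment kept in $\mathcal A_0$. She also includes the past regrets and an intercept. These terms are orthogonal to the regressors below and do not change $F$.

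Put
$$Z_j=\eta_jX_j^T\big(\psi(A_j)-E[\psi(A_j)\mid H_j]\big),$$
$$R_j(\beta)=Y+\sum_{l>j}\mu_l(\beta)-\eta_j\big(g(A_j)-E[g(A_j)\mid H_j]\big).$$
Then (4) equals $\sum_jw_jE[R_j(\beta)-Z_j^T\beta']^2$, so each step is a linear regression. Define
$$M=\sum_jw_jE[Z_jZ_j^T],\qquad \|u\|_M^2=u^TMu,\qquad W=\max_j\sum_{l>j}w_j/w_l .$$

**Theorem 1:** *Assume that model (2) holds and that $Y$ and the $X_j$ are bounded. Assume that, for every $j$, the conditional distribution of $A_j$ given $H_j$ is almost surely a design with $\nu(\cdot)\le\nu$. Then for every $\beta$,*
$$\|F(\beta)-\beta_0\|_M\le\sqrt{\nu W}\,\|\beta-\beta_0\|_M .$$
*With equal weights the factor is $\sqrt{(K-1)\nu}$. With $w_j=(1+4\nu)^j$ it is at most $1/2$, for every $K$.*

Without weights the iteration can fail. Take $a\in\{-1,1\}$, $f(a,t)=|t|-at$, fair randomization, $K=33$ and $\eta_j=1$. Let $X_1=4$, $X_j=I\{A_1=1\}$ for $j>1$, and $Y=-\sum_j\mu_j(\beta_0)$ with $0<\beta_0\le1/4$. Equal weights give $M=32$ and
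$$F(\beta)=\beta_0+2(|\beta|-\beta_0).$$
The true value is a repelling fixed point. There is a second fixed point, $-\beta_0/3$, whose regime chooses the wrong treatment whenever the choice matters.

Theorem 1 does not yet solve the planning problem, because the fitted regime may visit histories at which $\|\cdot\|_M$ gives no control. We therefore alternate fitting with simulation. Fix a design $\pi$ with $\nu(\pi)\le\nu$ and take $w_j=(1+4\nu)^j$.

1. Set $\beta^{(1)}=0$.
2. Given $\beta^{(1)},\dots,\beta^{(i)}$, consider one experiment for each $s\le i$ and $\tau\le K$. It follows the regime of $\beta^{(s)}$ before interval $\tau$ and draws treatments independently from $\pi$ from interval $\tau$ on. Sum the terms $j\ge\tau$ of (4) over these experiments and add a ridge penalty. Iterate from zero, with fresh simulated trajectories at each step. Call the result $\beta^{(i+1)}$.
3. After a prescribed number of rounds, estimate the mean response to each regime by simulation and return the best.

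**Theorem 2:** *Suppose the input includes a finitely supported rational design $\pi$ and a rational $\nu\ge\nu(\pi)$. With the tuning given in the appendix, this algorithm returns an $\varepsilon$-optimal regime with probability at least $2/3$, in time polynomial in $N$ and $e^{K\nu}$. In particular, it is a polynomial time solution when $K\nu=O(\log K)$.*

### Further Comments

(1) The algorithm only runs whole trajectories forward. It does not read the code of the simulator or restart it at an intermediate history. It estimates no value function and no transition law.

(2) Exponential weights are the standard way to make Picard iteration contract for backward stochastic differential equations (El Karoui, Peng and Quenez, 1997; Bender and Denk, 2007). An iteration related to (4) was studied for Markov decision processes by Harutyunyan et al. (2016). The growing list of regimes in step 2 is the policy cover idea of Agarwal et al. (2020).

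## 5) Low Variability and Further Discussion

The factor $e^{K\nu}$ in Theorem 2 might seem to be a defect of least squares. Our main result shows that every method breaks down at nearly the same point. The *randomized exponential time hypothesis* states that, for some $s>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ variables in time $O(2^{sm})$.

**Theorem 3:** *Fix a nondegenerate model $(g,\psi,\mathcal A_0)$. For each $K$, let the treatment set be an admissible set $\mathcal A^{(K)}$ on which $|g|$ and $|\psi|$ are bounded by a polynomial in $K$. Put $\nu_K=\nu(\mathcal A^{(K)})$.*

*(a) If $K\nu_K\ge K^\delta$ for some $\delta>0$ and all large $K$, the planning problem has no polynomial time solution unless NP = RP.*

*(b) If $K\nu_K/\log^5K\to\infty$, it has no polynomial time solution under the randomized exponential time hypothesis.*

*Both statements hold with $\varepsilon=1/10$, with $\eta_j$ depending only on $j$, and with each status determined by the past treatments. They also hold for the problem of approximating $\mu_0$ to within $1/10$.*

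Theorems 2 and 3 give the following thresholds for the quadratic link. The endpoints $L,L_1,L_2$ are positive integers bounded by a polynomial in $K$, and $c,\delta>0$ are arbitrary constants.

| Scale and dose range | Polynomial time | Hard unless NP = RP | Hard under the randomized exponential time hypothesis |
|---|---|---|---|
| Known, $[-L,L]$ | $L\ge c\sqrt{K/\log K}$ | $L\le K^{1/2-\delta}$ | $L=o(\sqrt{K/\log^5K})$ |
| Known, $[-L_1,L_2]$ | $L_1L_2\ge cK/\log K$ | $L_1L_2\le K^{1-\delta}$ | $L_1L_2=o(K/\log^5K)$ |
| Modeled, $[-L,L]$ | $L\ge cK/\log K$ | $L\le K^{1-\delta}$ | $L=o(K/\log^5K)$ |

Example 3 is always on the hard side. That case is essentially the result of Kane et al. (2022), except that here the simulator is an explicit program and satisfies the model exactly.

The proof of Theorem 3 encodes the solution of a formula in $\beta_0$. Along any path, the best attainable mean response is a known affine function of $\beta_0$. The covariates are chosen so that each new regret cancels part of the dependence on the unknown solution, whichever treatment is given. An extreme treatment could disrupt this cancellation, and the equivalence theorem for optimal designs shows how to absorb it. The cancellation then proceeds at a rate proportional to $\nu(\mathcal A)$. Thus one design problem supplies both the randomization for the algorithm and, through its optimality condition, the hard instances.

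### Discussion

Low treatment variability was expected to reduce the precision of estimated rules. The results above show a further consequence. If the regret model is known to hold only on a narrow set of treatments, a near-optimal regime can be computationally out of reach, although the distribution is known and the model is exactly right.

The positive result has a matching cost. It needs the model to be correct at treatments far from the optimum, and it assigns such treatments. Assigning them is harmless in a simulation but will often be unacceptable in a trial. For data analysis, the practical lesson is the weighting in Theorem 1, which removes spurious population solutions when parameters are shared across intervals.

Theorem 3 is a worst-case statement in which $p$ grows with $K$. It does not say that a given application is hard. We have not settled the range in which $K\nu$ lies between $\log K$ and $\log^5K$, and we have not treated contrasts that are nonlinear in $\beta$.

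## 6) References

Agarwal, A., Henaff, M., Kakade, S. and Sun, W. (2020) PC-PG: policy cover directed exploration for provable policy gradient learning. *Advances in Neural Information Processing Systems*, **33**.

Bender, C. and Denk, R. (2007) A forward scheme for backward SDEs. *Stochastic Processes and their Applications*, **117**, 1793–1812.

Blackwell, D. (1956) An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, **6**, 1–8.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008) The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, **74**, 386–393.

Du, S.S., Kakade, S.M., Wang, R. and Yang, L.F. (2020) Is a good representation sufficient for sample efficient reinforcement learning? *International Conference on Learning Representations*.

El Karoui, N., Peng, S. and Quenez, M.C. (1997) Backward stochastic differential equations in finance. *Mathematical Finance*, **7**, 1–71.

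Fedorov, V.V. (1972) *Theory of Optimal Experiments.* New York: Academic Press.

Golowich, N. and Moitra, A. (2024) Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *Conference on Learning Theory*.

Harutyunyan, A., Bellemare, M.G., Stepleton, T. and Munos, R. (2016) Q($\lambda$) with off-policy corrections. *Algorithmic Learning Theory*.

Jin, C., Yang, Z., Wang, Z. and Jordan, M.I. (2020) Provably efficient reinforcement learning with linear function approximation. *Conference on Learning Theory*.

Kane, D., Liu, S., Lovett, S. and Mahajan, G. (2022) Computational-statistical gap in reinforcement learning. *Conference on Learning Theory*.

Kearns, M., Mansour, Y. and Ng, A.Y. (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, **49**, 193–208.

Kiefer, J. and Wolfowitz, J. (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics*, **12**, 363–366.

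Liu, S., Mahajan, G., Kane, D., Lovett, S., Weisz, G. and Szepesvári, C. (2023) Exponential hardness of reinforcement learning with linear function approximation. *Conference on Learning Theory*.

Mhammedi, Z., Rakhlin, A. and Okolo, N. (2026) End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.

Moodie, E.E.M., Richardson, T.S. and Stephens, D.A. (2007) Demystifying optimal dynamic treatment regimes. *Biometrics*, **63**, 447–455.

Murphy, S.A. (2003) Optimal dynamic treatment regimes (with discussion). *Journal of the Royal Statistical Society B*, **65**, 331–366.

Robins, J.M. (2004) Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. New York: Springer.

Rosthøj, S., Fullwood, C., Henderson, R. and Stewart, S. (2006) Estimation of optimal dynamic anticoagulation regimes from observational data: a regret-based approach. *Statistics in Medicine*, **25**, 4197–4215.

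Sherali, H.D. and Adams, W.P. (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, **3**, 411–430.

Valiant, L.G. and Vazirani, V.V. (1986) NP is as easy as detecting unique solutions. *Theoretical Computer Science*, **47**, 85–93.

Weisz, G., Amortila, P. and Szepesvári, C. (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Algorithmic Learning Theory*.

Weisz, G., Szepesvári, C. and György, A. (2022) TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *Algorithmic Learning Theory*.

Wen, Z. and Van Roy, B. (2013) Efficient exploration and value function generalization in deterministic systems. *Advances in Neural Information Processing Systems*, **26**.

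## 7) Appendix

**Lemma 1:** *Assume that model (2) holds with $Y$ and the $X_j$ bounded. Fix $\tau$, and assume that for $j\ge\tau$ the conditional law of $A_j$ given $H_j$ has $\nu(\cdot)\le\nu$. Let $M=\sum_{j\ge\tau}w_jE[Z_jZ_j^T]$. Then for all $u$ and $\beta$,*
$$\sum_{j\ge\tau}w_jE\big[u^TZ_j\{R_j(\beta)-Z_j^T\beta_0\}\big]\le\sqrt{\nu W}\,\|u\|_M\,\|\beta-\beta_0\|_M .\tag{5}$$

**Proof:** All indices below are at least $\tau$. We have
$$R_j(\beta_0)-Z_j^T\beta_0=Y+\sum_{l\ge j}\mu_l(\beta_0)-E[\mu_j(\beta_0)\mid H_j].$$
By (1), its mean given $(H_j,A_j)$ is a function of $H_j$. Since $E[Z_j\mid H_j]=0$, it is orthogonal to $Z_j$.

Let $\delta=\beta-\beta_0$. Then $\mu_l(\beta)-\mu_l(\beta_0)=\xi_l-Z_l^T\delta$, where $\xi_l$ is the mean of the left side given $H_l$. Let $\bar\psi$ and $\Sigma$ be the conditional mean and covariance of $\psi(A_l)$. Up to a term free of $t$, the conditional mean of $f(A_l,t)$ is
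$$\max_{b\in\mathcal A_0}\{g(b)+t^T(\psi(b)-\bar\psi)\}.$$
By (3), this function of $t$ is Lipschitz with constant $\sqrt\nu$ for $\|\cdot\|_\Sigma$. Hence
$$\xi_l^2\le\nu\,\eta_l^2\|X_l\delta\|_\Sigma^2=\nu\,E[(Z_l^T\delta)^2\mid H_l].$$

The $Z_j$ are martingale differences, so they are orthogonal. The left side of (5) therefore equals $\sum_lE[\xi_l\sum_{j<l}w_ju^TZ_j]$. By the Cauchy–Schwarz inequality this is at most
$$\Big(\sum_lw_lE\xi_l^2\Big)^{1/2}\Big(\sum_l\frac1{w_l}\sum_{j<l}w_j^2E(u^TZ_j)^2\Big)^{1/2}\le\sqrt\nu\,\|\delta\|_M\,\sqrt W\,\|u\|_M .\qquad\square$$

**Proof of Theorem 1:** The normal equations are $MF(\beta)=\sum_jw_jE[Z_jR_j(\beta)]$. Take $\tau=1$ and $u=F(\beta)-\beta_0$ in (5). The left side is then $\|u\|_M^2$, which gives the bound. Equal weights have $W=K-1$, and $w_j=(1+4\nu)^j$ gives $\nu W\le1/4$. $\square$

**Proof of Theorem 2:** Call a quantity *moderate* if it is bounded by a fixed polynomial in $N$ and $e^{K\nu}$. Use the ridge penalty $\gamma|\beta'|^2$ with
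$$\gamma=\frac{\varepsilon^2}{400(1+K\nu)B^2}.$$
Let $G_s$ be the sum over $\tau$ of the matrices $M$ of Lemma 1 for the experiments $(s,\tau)$. Put $V_i=\gamma I+G_1+\dots+G_i$. Since $|Z_j|\le2B^2$, we have $\|G_s\|\le G:=4K^2B^4e^{4K\nu}$. Run $i_*$ rounds, where $i_*$ is of order $p\log(2+pG/\gamma)$ and satisfies
$$2^{i_*}>(1+i_*G/\gamma)^p.\tag{6}$$

*The inner iteration.* In round $i$ write $V=V_i$. The exact update is $F_i(\beta)=V^{-1}v(\beta)$, where $v(\beta)$ is the sum of $w_jE[Z_jR_j(\beta)]$ over all experiments and all $j\ge\tau$. Sum (5) over the experiments and apply the Cauchy–Schwarz inequality. This gives
$$u^TV(F_i(\beta)-\beta_0)\le\tfrac12\|u\|_V\|\beta-\beta_0\|_V-\gamma u^T\beta_0 .$$
Therefore $\|F_i(\beta)-\beta_0\|_V\le\frac12\|\beta-\beta_0\|_V+\sqrt\gamma B$.

Suppose each update is computed with error at most $\sqrt\gamma B$ in $\|\cdot\|_V$. After $n$ steps from zero, the distance to $\beta_0$ in this norm is at most $2^{-n}\|V\|^{1/2}B+4\sqrt\gamma B$. Taking $n\ge\log_2(1+i_*G/\gamma)$ gives
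$$\|\beta^{(i+1)}-\beta_0\|_{V_i}^2\le25\gamma B^2=\frac{\varepsilon^2}{16(1+K\nu)}.\tag{7}$$
This also holds for $i=0$.

Since $V\succeq\gamma I$, every iterate is moderate, and so is every random variable being averaged. The empirical version $\widehat V$ also satisfies $\widehat V\succeq\gamma I$, and
$$|\widehat V^{-1}\widehat v-V^{-1}v|\le|\widehat v-v|/\gamma+\|\widehat V-V\|\,|v|/\gamma^2 .$$
Apply Hoeffding's inequality conditionally at each step, and take a union bound. A moderate number of fresh trajectories per step achieves the required error at all steps with probability at least $5/6$. Each iterate can be rounded to polynomially many bits within the same tolerance.

*The outer iteration.* Let $\delta=\beta^{(i)}-\beta_0$, $b=d(X_j\beta_0)$ and $b'=d(X_j\beta^{(i)})$. The optimality of $b'$ and (3) give
$$f(b',X_j\beta_0)\le(X_j\delta)^T(\psi(b')-\psi(b))\le2\sqrt\nu\,\|X_j\delta\|_\Sigma .$$
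In experiment $(i,\tau)$, the history $H_\tau$ has its law under the regime of $\beta^{(i)}$, and $E(Z_\tau^T\delta)^2=E[\eta_\tau^2\|X_\tau\delta\|_\Sigma^2]$. Since $w_\tau\ge1$, the expected total regret of this regime is at most $2\sqrt{K\nu}\,\|\delta\|_{G_i}$.

If that regret exceeds $\varepsilon/2$, then (7) gives $\|\delta\|_{G_i}^2>\|\delta\|_{V_{i-1}}^2$, and hence $\det V_i\ge2\det V_{i-1}$. By (6), this cannot happen for every $i\le i_*$. So one of the regimes is $\varepsilon/2$-optimal.

Finally, a moderate number of trajectories estimates all $i_*$ mean responses to within $\varepsilon/4$ with probability at least $5/6$. The regime returned is then $\varepsilon$-optimal. $\square$

In Lemmas 2 and 3 the model is nondegenerate, and $C$ denotes constants that depend only on $(g,\psi,\mathcal A_0)$. Subtracting $\psi(b_0)$ from $\psi$ changes neither $f$ nor $\nu$, so we assume that $\psi(b_0)=0$.

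**Lemma 2:** *For every admissible $\mathcal A$ there are $\lambda\in(0,C]$ with $\nu(\mathcal A)\le C\lambda$, a unit vector $u$, and a vector $y$ with $|y|\le\sqrt k$, such that*
$$\lambda\{(y^T\psi(a))^2+(u^T\psi(a))^2\}\le4y^T\psi(a)+C\qquad\text{for all }a\in\mathcal A.\tag{8}$$

**Proof:** Let $\Omega$ be the second moment matrix of the vector $\chi(a)=(1,\psi(a))$ under a design. These matrices form a compact set, so some design minimizes $\operatorname{tr}\Omega^{-1}$. The uniform design on $b_0,\dots,b_k$ shows that the minimum is at most $C$. Differentiating towards a point mass gives the equivalence condition for A-optimality (Fedorov, 1972):
$$|\Omega^{-1}\chi(a)|^2\le\operatorname{tr}\Omega^{-1}\qquad\text{for all }a\in\mathcal A.$$

For this design let $v=\Sigma^{-1}\bar\psi$ and $\omega=\bar\psi^Tv$. Let $\lambda$ be the largest eigenvalue of $\Sigma^{-1}$, with unit eigenvector $u$. Block inversion turns the condition into
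$$(1+\omega-v^T\psi)^2+|\Sigma^{-1}\psi-v|^2\le1+\omega+\operatorname{tr}\Sigma^{-1},\tag{9}$$
where $\psi=\psi(a)$. The right side is $\operatorname{tr}\Omega^{-1}$, so $\lambda\le C$.

At $a=b_0$, (9) gives $\omega\le\operatorname{tr}\Sigma^{-1}\le k\lambda$. Hence $|v|^2\le\lambda\omega\le k\lambda^2$, and
$$\nu(\mathcal A)\le2\omega+2\lambda\max_{\mathcal A_0}|\psi|^2\le C\lambda .$$
Expanding (9) gives
$$(\omega-v^T\psi)^2+|\Sigma^{-1}\psi-v|^2\le2v^T\psi+k\lambda .$$
Since $\lambda|u^T\psi|\le|\Sigma^{-1}\psi|$, it follows that
$$(v^T\psi)^2+\lambda^2(u^T\psi)^2\le4v^T\psi+2k\lambda+2\omega^2+2|v|^2\le4v^T\psi+C\lambda .$$
Divide by $\lambda$ and put $y=v/\lambda$. $\square$

**Lemma 3:** *There is a rational $c\in(0,1/k]$, depending only on $(g,\psi,\mathcal A_0)$, with the following property. Let $\mathcal A$ be admissible, with $|\psi|\le R$ on $\mathcal A$ and $R\ge1$. Let $D\ge R/c$ be an integer, and let $\mathcal G$ be the set of points of $[-1,1]^k$ whose coordinates are multiples of $1/D$.*

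*Then there are $t_1,t_2,z\in\mathcal G$ such that the following holds for every $s\in[1/51,1/2]$. Let $t_0$ be $(1-s)t_1+st_2+z$ with each coordinate rounded down to a multiple of $1/D$, and put $\Delta_i(a)=f(a,t_i)-f(a,t_0)$. Then $t_0\in\mathcal G$ and*
$$(1-s)\Delta_1(a)+s\Delta_2(a)\ge c\,\big[1+\nu(\mathcal A)\{\Delta_1(a)^2+\Delta_2(a)^2\}\big]\qquad\text{for all }a\in\mathcal A.\tag{10}$$

**Proof:** Choose an open cube $O$, with closure inside $(-1,1)^k$, containing points at which $b_0,\dots,b_k$ are optimal. For a unit vector $u$, let $\Gamma(u)$ be the supremum of
$$\tfrac12q^*(t_1)+\tfrac12q^*(t_2)-q^*\big(\tfrac12(t_1+t_2)\big)\tag{11}$$
over segments $[t_1,t_2]\subset O$ parallel to $u$.

We claim that $\Gamma(u)>0$. Otherwise the convex function $q^*$ is affine on every such segment. A mollification of $q^*$ then has, on a slightly smaller cube, a positive semidefinite Hessian whose quadratic form vanishes at $u$. The Hessian therefore annihilates $u$, and the derivative in direction $u$ is constant. In the limit, $q^*$ has the same slope on all these segments. Each $\psi(b_i)$ is a subgradient of $q^*$ at a point of $O$, so all the numbers $u^T\psi(b_i)$ equal that slope. This contradicts affine independence.

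The function $\Gamma$ is lower semicontinuous. So there is $\Gamma_0>0$ with $\Gamma(u)>\Gamma_0$ for every unit vector $u$.

Take $\lambda,u,y$ from Lemma 2, and a segment parallel to $u$ for which (11) is at least $\Gamma_0$. Put $z=\kappa y$ for a small constant $\kappa>0$, and ignore rounding for the moment. The Jensen gap at weight $s$ is concave in $s$ and vanishes at $s=0$, so it is at least $2s\Gamma_0$. Since $q^*$ is Lipschitz with constant $C$,
$$(1-s)\Delta_1+s\Delta_2\ge2\Gamma_0/51-C\kappa+\kappa\,y^T\psi .$$
Choose $\kappa$ small enough that $t_0$ stays a fixed distance inside the cube and that, by (8), the right side is at least
$$\Gamma_0/51+\tfrac14\kappa\lambda\{(y^T\psi)^2+(u^T\psi)^2\}.$$

Each $t_i-t_0$ is a combination of $u$ and $y$ with bounded coefficients. Hence
$$\Delta_1^2+\Delta_2^2\le C\{1+(y^T\psi)^2+(u^T\psi)^2\}.$$
Since $\nu(\mathcal A)\le C\lambda\le C$, inequality (10) follows with some constant $c_1>0$ in place of $c$.

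Now round $t_1,t_2,z$, and then $t_0$. Each of $t_0,t_1,t_2$ moves by at most $3\sqrt k/D$. The function $f(a,\cdot)$ is Lipschitz with constant $2R$, so each $\Delta_i$ changes by at most $12\sqrt k\,c$. The left side of (10) falls by at most this amount. The new value of $\Delta_1^2+\Delta_2^2$ is at most twice the old value plus $576kc^2$. Since $\nu(\mathcal A)\le k$, a sufficiently small $c$ gives (10) and keeps all the points in the cube. $\square$

The next lemma uses local marginals in the manner of Sherali and Adams (1990). Let $\Phi$ be a 3-CNF formula in variables $x_1,\dots,x_m$, with $m\ge4$. A *cell* is a pair $(I,\alpha)$, where $I$ is a set of four variables and $\alpha$ is an assignment to $I$ that violates no clause contained in $I$. The number $p$ of cells is at most $m^4$.

Call a vector indexed by cells *consistent* if any two sets $I,I'$ give the same marginal sums on $I\cap I'$. Let $\mathcal T$ be the space of consistent vectors whose entries sum to zero over the cells of each $I$. For $T\in\mathcal T$, marginals such as $T(x_i=1,x_l=0)$ are well defined.

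If $T\in\mathcal T$ is nonzero, its largest entry $T_{\max}$ is positive and every entry is at least $-15T_{\max}$. Thus
$$|T|\le15m^2T_{\max}.\tag{12}$$
A cell is *large* if its entry is at least $T_{\max}/50$. We call a nonzero $T$ *resolved* if no set $I$ has two large cells.

**Lemma 4:** *A satisfying assignment of $\Phi$ can be computed in polynomial time from any resolved rational $T\in\mathcal T$.*

**Proof:** Scale so that $T_{\max}=1$, attained at $(I,\alpha)$. The other cells of $I$ sum to $-1$, and each has entry below $1/50$. Over the 15 other assignments $\alpha'$ to $I$, the Hamming distances satisfy $\sum(\operatorname{dist}(\alpha,\alpha')-1)=17$. Therefore
$$\sum_{i\in I}T(x_i\ne\alpha_i)=\sum_{\alpha'\ne\alpha}\operatorname{dist}(\alpha,\alpha')\,T_{I,\alpha'}\le-1+\tfrac{17}{50}.$$
So some $i\in I$ has $T(x_i=\alpha_i)\ge33/200$. Set $x^*_i=\alpha_i$. For each $l\ne i$ choose $x^*_l$ with $T(x_i=x_i^*,x_l=x_l^*)\ge33/400$.

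Take any clause, and a set $I'$ of four variables containing its variables and $i$. For each $l\in I'\setminus\{i\}$, the marginal just chosen is a sum of at most four cells of $I'$. Since $33/400>4/50$, one of them is large. But $I'$ has only one large cell, so that cell agrees with $x^*$ on all of $I'$. By the definition of a cell, $x^*$ satisfies the clause. $\square$

**Proof of Theorem 3:** Consider the problem of finding the satisfying assignment of a 3-CNF formula that has exactly one. We use two known results.

- A randomized polynomial time algorithm for this problem implies NP = RP (Valiant and Vazirani, 1986).
- Randomized algorithms running in time $O(2^{sm})$ for every $s>0$ contradict the randomized exponential time hypothesis (Calabro et al., 2008).

Let $\Phi$ have $m\ge4$ variables and the unique solution $x^\circ$. Write $\nu=\nu_K$, take $c$ from Lemma 3, and suppose that
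$$K\nu\ge2(375/c)^2m^5.\tag{13}$$
We show that a polynomial time solution of the planning problem finds $x^\circ$ in time polynomial in $K$. Note that (13) implies $m\le K$.

*Step 1: the process.* For a satisfying assignment $x$, let $\beta(x)$ be the indicator vector of the cells that agree with $x$. Put $\beta_0=\beta(x^\circ)$, so that $|\beta_0|\le m^2$. By linear algebra, compute the orthogonal projection $P$ onto $\mathcal T$. Compute also a consistent vector $\tilde\beta$ whose entries sum to one over each $I$. Then $\beta_0-\tilde\beta\in\mathcal T$. Take $t_1,t_2,z$ from Lemma 3, with $D$ polynomial in $K$.

Divide the intervals into phases $e=0,\dots,m-1$, each of length $n=\lfloor K/m\rfloor$. In phase $e$ put
$$\rho=2^{-e},\qquad\sigma=\frac{c\rho}{750m^2},\qquad\eta_j=\eta=\frac{\rho^2}{2\sigma n}.$$
By (13), $\eta\le2\sigma\nu\le1$. Any intervals left over use the last value of $\eta$ and are idle in the sense below.

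The status is a pair $(\ell,r)\in\mathbb R\times\mathbb R^p$, and we write $T=Pr$. Fix a variable $i$ and a set of four variables containing it. Initially $\ell=0$, and $r$ equals $1/3$ on the cells of that set with $x_i=1$ and is zero elsewhere. Thus $|r|\le1$ and $r^T\beta_0=x^\circ_i/3$.

An interval is *idle* if $|T|\le\rho/2$ or $T$ is resolved. In that case $X_j=0$. After treatment $a$, the scalar $\ell$ decreases by $\eta f(a,0)$ and $r$ is unchanged.

Otherwise the interval is *active*. Take the first set $I$ with two large cells, and two such cells $\alpha,\alpha'$ with $T_{I,\alpha}\ge T_{I,\alpha'}$. Then
$$s=\frac{T_{I,\alpha'}}{T_{I,\alpha}+T_{I,\alpha'}}\in[1/51,1/2].$$
Let $t_0$ be as in Lemma 3. The matrix $X_j$ has column $t_1$ at $(I,\alpha)$, column $t_2$ at $(I,\alpha')$, column $t_0$ at the other cells of $I$, and zeros elsewhere. After treatment $a$:

- $\ell$ decreases by $\eta f(a,t_0)$;
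- $r_{I,\alpha}$ decreases by $\eta\Delta_1(a)$;
- $r_{I,\alpha'}$ decreases by $\eta\Delta_2(a)$.

Exactly one cell of $I$ agrees with $x^\circ$. So in both kinds of interval $X_j\beta_0\in[-1,1]^k$, and $\ell+r^T\beta_0$ decreases by exactly $\eta_jf(a,X_j\beta_0)$. After the last interval,
$$\ell+r^T\beta_0=x_i^\circ/3-\sum_{j=1}^K\eta_jf(A_j,X_j\beta_0).\tag{14}$$

*Step 2: the vector $T$ shrinks under every treatment.* This is an approachability argument in the style of Blackwell (1956). In an active interval, (12) gives
$$T_{I,\alpha}+T_{I,\alpha'}\ge T_{\max}/25\ge\rho/(750m^2).$$
Let $T'$ be the updated vector. By (10), and because $\eta\le2\sigma\nu$,
$$
\begin{aligned}
|T'|^2&\le|T|^2-2\eta\,(T_{I,\alpha}\Delta_1+T_{I,\alpha'}\Delta_2)+\eta^2(\Delta_1^2+\Delta_2^2)\\
&\le|T|^2-2\eta\sigma-\eta(2\sigma\nu-\eta)(\Delta_1^2+\Delta_2^2)\\
&\le|T|^2-\rho^2/n .
\end{aligned}
$$
Within a phase, an idle interval is followed only by idle intervals. Hence a phase that starts with $|T|\le\rho$ ends with $|T|\le\rho/2$ or with $T$ resolved. A resolved $T$ never changes again. So $|T|\le1$ throughout, and at the end either $|T|\le2^{-m}$ or $T$ is resolved.

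*Step 3: the response.* Put
$$Y=\ell+(r-T)^T\tilde\beta+U,$$
where $U$ is generated as follows.

- If $T$ is resolved, compute $x^\circ$ by Lemma 4 and set $U=T^T\beta(x^\circ)$.
- Otherwise draw $x$ uniformly from $\{0,1\}^m$. Set $U=2^mT^T\beta(x)$ if $x$ satisfies $\Phi$, and $U=0$ if not.

In both cases $|U|\le m^2$. Because the solution is unique, the conditional mean of $U$ is $T^T\beta_0$. Since $r-T$ is orthogonal to $\mathcal T$, we have $(r-T)^T\tilde\beta=(r-T)^T\beta_0$. Hence $E[Y\mid H_K,A_K]$ equals (14).

Each term of the sum in (14) is nonnegative and has minimum zero over the current treatment. Backward induction therefore gives
$$J_j=x_i^\circ/3-\sum_{l<j}\eta_lf(A_l,X_l\beta_0).$$
Thus model (2) holds exactly, and $\mu_0=x^\circ_i/3$.

The simulator is written without knowledge of $x^\circ$. The quantities $p$, $|\beta_0|$, $\|X_j\|$ and $|Y|$ are bounded by polynomials in $K$. Apart from its initial value, each coordinate of the status is a sum of at most $2K$ terms $\pm\eta_jf(a,t)$ with $t\in\mathcal G$. Exact arithmetic therefore takes polynomial time.

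*Step 4: recovering the solution.* Apply the supposed planner with $\varepsilon=1/10$, and estimate the mean response to its regime to within $1/10$ by simulation. When both steps succeed, the estimate is at most $1/10$ if $x_i^\circ=0$ and at least $2/15$ if $x_i^\circ=1$. An approximation of $\mu_0$ to within $1/10$ also determines $x^\circ_i$. Repetition and majority voting recover all $m$ variables with probability at least $2/3$.

We need not know which $(t_1,t_2,z)$ satisfies Lemma 3. There are only $(2D+1)^{3k}$ triples, so we try them all. We stop each run at its time bound and test each resulting assignment against $\Phi$. The total time is polynomial in $K$.

Under (a), condition (13) holds for some $K$ polynomial in $m$, and so NP = RP. Under (b), fix any $\zeta>0$ and take $K=2^{\lceil\zeta m\rceil}$. Then (13) holds for all large $m$, and $x^\circ$ is found in time $2^{O(\zeta m)}$, with a constant in the exponent that does not depend on $\zeta$. This contradicts the randomized exponential time hypothesis. $\square$
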